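# Asynchronous Online Learning with Proximity Constraints in Every Slot: Logarithmic Regret for Scalar Fields, Cube-Root Regret for Vector Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online learning by $N$ agents who must keep their actions within distance $\gamma$ of their neighbors' actions. As in the asynchronous model of Bedi, Koppel and Rajawat, each constraint is evaluated on two actions that may be up to $\tau$ slots old. We ask what it costs to satisfy these constraints in each of $T$ slots when the losses are strongly convex, as in field estimation. The answer depends on the dimension of the actions. For scalar actions, a distributed algorithm has regret $\mathcal O((\tau/\gamma)\log N\log T)$ per agent on every network. In every dimension from two on, the minimax regret per agent over large networks is $(\tau/\gamma)^{2/3}T^{1/3}$ up to logarithmic factors, provided $\gamma$ is at most a small multiple of $1/\log T$. The lower bound uses squared losses and a network of degree four. It holds for a centralized learner, on a run in which no delay occurs. The upper bound rests on a rule for merging local solutions that violates the constraints only to second order.**

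## I. Introduction

Sensors that estimate a smooth field, and vehicles that must stay within radio range, need actions that are close but not equal. Proximity constraints express this requirement [2]. When the agents run asynchronously, the two actions that meet on an edge may have been chosen at different times.

Bedi, Koppel and Rajawat [1] capture this effect by the *network discrepancy*, which sums the constraint values of such mismatched pairs over time. For convex losses they obtain regret $\mathcal O(\sqrt T)$ with discrepancy $\mathcal O(T^{3/4})$. Tightening the constraints as in [3] gives them zero discrepancy with regret $\mathcal O(T^{3/4})$. Their motive for the second result is that a violation can be catastrophic. However, a nonpositive sum still permits violations in many slots. We therefore ask: *in the field estimation problem of [1], how much regret is needed to make every term of the discrepancy nonpositive?*

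Earlier results suggest a logarithmic answer. Strongly convex losses admit regret $\mathcal O(\log T)$ [5], and delayed feedback multiplies this by $\tau$ [6], [7]. For consensus problems, decentralization contributes a factor that depends on the spectral gap [8]. Qiu, Zhang and Achddou [9] recently combined the two effects in a nearly tight bound, which is again proportional to $\log T$. None of these works imposes hard constraints between neighbors. Pairwise constraints with link failures are treated in [4], but only in the long-term sense. Feasibility at all times has been studied for fixed objectives [10] and for asynchronous robots that must gather without losing sight of each other [11]. We know of no regret analysis for the question above.

The logarithmic answer turns out to hold uniformly over networks only in dimension one. Our contributions are as follows.

- For scalar actions, we give a distributed algorithm that never violates a constraint. Its regret per agent is logarithmic in $N$ and $T$ and does not depend on the diameter or spectral gap (Theorem 1).
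- In any dimension, a second distributed algorithm never violates a constraint and has regret $\tilde{\mathcal O}((\tau/\gamma)^{2/3}T^{1/3})$ per agent (Theorem 2).
- This rate is optimal in $T$, $\tau$ and $\gamma$, already in the plane (Theorem 3). When $1/\gamma$ is polylogarithmic, we also determine the dependence on the network size: the minimax regret per agent is $\tilde\Theta(\tau\min\{\sqrt N,(T/\tau)^{1/3}\})$.

Sec. II states the problem, Sec. III develops the algorithms, and Sec. IV gives the bounds. Sec. V constructs the hard field estimation instance, and Sec. VI concludes. The main proofs are in the appendices.

*Notations:* Norms are Euclidean and $[z]_+=\max(z,0)$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between occurrences. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\log N$ and $\log T$. For probability vectors, $\mathsf H(P,Q):=\|\sqrt P-\sqrt Q\|$.

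## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N$ agents. Actions lie in the unit ball $\mathcal X\subset\mathbb R^p$. Edge $(i,j)$ has a tolerance $\gamma_{ij}\ge\gamma$, where $0<\gamma\le1$, and we write $\kappa:=1/\gamma$. The feasible set is

$$\mathcal K:=\{\mathbf x\in\mathcal X^N:\ \|\mathbf x_i-\mathbf x_j\|\le\gamma_{ij}\text{ for all }(i,j)\in\mathcal E\}.$$

In slot $t$, agent $i$ chooses $\mathbf x_{i,t}$. An adversary then picks a delay $0\le\tau_i(t)\le\min(\tau,t-1)$, where $\tau\ge1$ is an integer, and reveals the loss $\ell_{i,t}:=f_{i,t-\tau_i(t)}$. The delayed regret and network discrepancy of [1] are

$$\mathbf{Reg}_T=\sum_{t=1}^T\sum_i\ell_{i,t}(\mathbf x_{i,t-\tau_i(t)})-\min_{\mathbf u\in\mathcal K}\sum_{t=1}^T\sum_i\ell_{i,t}(\mathbf u_i),\tag{1}$$

$$\mathrm{ND}_T=\sum_{(i,j)\in\mathcal E}\Big[\sum_{t=1}^T\tfrac12\big(\|\mathbf x_{i,t-\tau_i(t)}-\mathbf x_{j,t-\tau_j(t)}\|^2-\gamma_{ij}^2\big)\Big]_+.\tag{2}$$

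We call an algorithm *safe* if every term of the inner sum in (2) is nonpositive, for all losses and delays. The delays of slot $t$ are picked after $\mathbf x_t$, so safety is equivalent to

$$\|\mathbf x_{i,t}-\mathbf x_{j,s}\|\le\gamma_{ij}\qquad\text{for all }(i,j)\in\mathcal E\text{ and }|t-s|\le\tau.\tag{3}$$

In particular, a safe algorithm has $\mathbf x_t\in\mathcal K$ and $\mathrm{ND}_t=0$ for all $t$.

**Example (Field Estimation).** Sensor $i$ observes $\boldsymbol\theta_{i,t}\in\mathcal X$ and incurs

$$f_{i,t}(\mathbf x)=\|\mathbf x-\boldsymbol\theta_{i,t}\|^2.\tag{4}$$

This is the example of [1] with identity observation matrices and arbitrary bounded observations. A temperature field has $p=1$, which is the case simulated there. A wind field has $p=2$.

## III. Algorithm Development

Both algorithms solve problems on overlapping neighborhoods and merge the solutions with a partition of unity. Such partitions are standard in Lipschitz extension [12]. Controlling their square roots, as we do, is familiar from IMS localization [13].

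For $0<\beta\le1$ and each center $c\in\mathcal V$, define

$$\psi_c(i)=\Big[e^{-\beta\,\mathrm{dist}(i,c)/8}-\tfrac1{2\sqrt N}\Big]_+,\qquad \phi_c(i)=\frac{\psi_c(i)^2}{\sum_{c'}\psi_{c'}(i)^2},\qquad r=\Big\lceil\frac{4\ln(4N)}\beta\Big\rceil,$$

where $\mathrm{dist}$ counts hops.

**Proposition 1** *The probability vectors $\phi(i)=(\phi_c(i))_c$ satisfy $\mathsf H(\phi(i),\phi(j))\le\beta$ on every edge. Moreover, $\phi_c(i)=0$ when $\mathrm{dist}(i,c)\ge r$.*

Let $S_c=\{i:\phi_c(i)>0\}$. Let $\mathcal K_c\subseteq\mathcal X^{S_c}$ be the set of configurations that satisfy the constraints inside $S_c$. Write $\Pi_c$ for the projection onto $\mathcal K_c$ in the norm $\|\mathbf y\|_c^2=\sum_i\phi_c(i)\|\mathbf y_i\|^2$. Below, $L$ is the gradient bound of Assumption 1.

The first algorithm is gradient descent with steps of order $1/k$ [5], run in blocks as in [8]. Put $\Gamma=1$ if $p=1$, and $\Gamma=\sqrt N$ otherwise.

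---

**Algorithm 1** Merged Local Projections

**Require:** $\beta=1/(8\Gamma\kappa)$, $B=2r\tau$, $J=7\Gamma L\tau\kappa$, $\mathbf y_1=\mathbf 0$.

1. At the end of block $k$, which consists of slots $(k-1)B+1,\dots,kB$, send to all agents within $2r$ hops
$$\mathbf z_{i,k}=\mathbf y_{i,k}-\frac1{2kB}\sum_{t\in\text{block }k}\nabla\ell_{i,t}(\mathbf y_{i,k}).$$
2. By the end of block $k+1$, compute $\mathbf y_{i,k+1}=\sum_c\phi_c(i)[\Pi_c\mathbf z_k]_i$.
3. Set $\mathbf u_k=\mathbf y_k/(1+\frac L{2k})$, with $\mathbf u_k=\mathbf 0$ for $k\le0$. Let $\tilde{\mathbf u}_t$ interpolate linearly between the values $\tilde{\mathbf u}_{(k+1)B}=\mathbf u_k$.
4. Play $\mathbf x_{i,t}=\frac t{t+J}\tilde{\mathbf u}_{i,t}$.

---

The second algorithm averages local leaders over space and time. A plain average can violate a constraint by an amount of order $\beta$, and tightening to absorb this error leads to a $\sqrt T$ bound. Instead, each agent shrinks its average *in proportion to the variance of the points it averages*. For a probability vector $P$ and points $\mathbf y^\omega\in\mathcal X$, define

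$$\Phi(P,\mathbf y)=\Big(1-\frac{\nu^2}L\Big)\bar{\mathbf y},\qquad\bar{\mathbf y}=\mathbb E_P\,\mathbf y^\omega,\qquad\nu^2=\mathbb E_P\|\mathbf y^\omega-\bar{\mathbf y}\|^2.\tag{5}$$

---

**Algorithm 2** Variance-Shrunk Local Leaders

**Require:** $\beta\in(0,1]$, $W=\lceil2\tau/\beta\rceil$, $\zeta=72L\kappa^2\beta^2$, and the probability vector $\pi(h)\propto[W-|h-W|]_+^2$ on $\mathbb Z$.

1. Forward each revealed loss to all agents within $2r$ hops.
2. For each $c$ with $i\in S_c$, compute the following once its data arrive, with $\mathbf y^c_s=\mathbf 0$ for $s\le0$:
$$\mathbf y^c_s=\operatorname*{argmin}_{\mathbf y\in\mathcal K_c}\sum_{t\le s}\sum_{j\in S_c}\phi_c(j)\ell_{j,t}(\mathbf y_j).$$
3. With $P_{i,t}(c,s)=\phi_c(i)\,\pi(t-2r\tau-s)$, play
$$\mathbf x_{i,t}=\frac1{1+\zeta}\,\Phi\big(P_{i,t},(\mathbf y^c_{i,s})_{c,s}\big).$$

---

## IV. Regret Bounds

**Assumption 1** *Each $f_{i,t}$ is differentiable with $\|\nabla f_{i,t}\|\le L$ on $\mathcal X$, where $L\ge5$, and $f_{i,t}(\mathbf x)-\|\mathbf x\|^2$ is convex.*

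**Assumption 2** *The agents know the network, the tolerances, $L$, $\tau$ and $T$. A message sent to a neighbor at the end of slot $t$ is available by slot $t+\tau$. Message size is unrestricted.*

The losses (4) satisfy Assumption 1 with $L=5$. Other radii and moduli of strong convexity reduce to this case by scaling. Under Assumption 2, data cross $2r$ hops within $2r\tau$ slots, so both algorithms use only information that has arrived. Put $\Lambda=\ln(4N)\ln(eT)$.

**Theorem 1** *Under Assumptions 1 and 2, Algorithm 1 is safe and*

$$\mathbf{Reg}_T/N\le CL^2\,\Gamma\,\tau\kappa\Lambda.$$

For scalar actions this bound is logarithmic. To remove the factor $\Gamma=\sqrt N$ for vector actions, we use two properties of (5): shrinking costs no loss relative to the average, and the violation is quadratic in $\beta$.

**Lemma 1** *(i) If $f$ satisfies Assumption 1, then $f(\Phi(P,\mathbf y))\le\mathbb E_Pf(\mathbf y^\omega)$.*

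*(ii) Let $g>0$. Suppose that $\mathsf H(P,Q)\le\beta$, and that $\|\mathbf y^\omega-\mathbf z^\omega\|\le g$ whenever $P(\omega)Q(\omega)>0$. Then*

$$\|\Phi(P,\mathbf y)-\Phi(Q,\mathbf z)\|\le g+18L\beta^2/g.$$

**Theorem 2** *Under Assumptions 1 and 2, Algorithm 2 with $\beta=\min\{1,(\tau\Lambda/(\kappa^2T))^{1/3}\}$ is safe in every dimension, and*

$$\mathbf{Reg}_T/N\le CL^2(\tau\kappa\Lambda)^{2/3}T^{1/3}.$$

### A. A matching lower bound for vector fields

**Theorem 3** *Let $p\ge2$, let $m\ge1$ be an integer, and put $K=2^m$. Suppose that $\kappa\ge Cm$ and $T\ge\tau\kappa K^{3/2}\sqrt m$. There is a network with $N\le C\kappa K$ agents, maximum degree four, diameter at most $C\kappa$, and all tolerances equal to $\gamma$, on which every safe algorithm has*

$$\mathbb E\,\mathbf{Reg}_T/N\ge c_0\,\tau\kappa\sqrt{K/m}$$

*for some fixed sequence of losses (4) with all delays zero. The algorithm may be centralized and randomized.*

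Let $\mathcal R_p(N,T)$ be the minimax expected regret per agent of safe distributed algorithms on the worst network with at most $N$ agents and tolerances at least $\gamma$.

**Corollary 1** *We have $\mathcal R_1(N,T)\le CL^2\tau\kappa\Lambda$. If $p\ge2$, $\kappa\ge C\ln T$, $T\ge C\tau\kappa$ and $N\ge C\kappa$, then*

$$\frac{c_0}{\ln^{2/3}T}\min\Big\{\sqrt{\frac N\kappa},\Big(\frac T{\tau\kappa}\Big)^{1/3}\Big\}\le\frac{\mathcal R_p(N,T)}{\tau\kappa}\le CL^2\Lambda\min\Big\{\sqrt N,\Big(\frac T{\tau\kappa}\Big)^{1/3}\Big\}.$$

*In particular, for fixed $L$, $\mathcal R_p(N,T)=\tilde\Theta((\tau\kappa)^{2/3}T^{1/3})$ whenever also $N\ge\kappa(T/(\tau\kappa))^{2/3}$.*

*Proof:* The upper bounds follow from Theorems 1 and 2. For the lower bound, apply Theorem 3 with the largest $m$ such that $C\kappa2^m\le N$ and $\tau\kappa2^{3m/2}\sqrt m\le T$. Then $m\le\log_2T$. By maximality, either $\sqrt K\ge c_0\sqrt{N/\kappa}$ or $\sqrt K\ge c_0(T/(\tau\kappa))^{1/3}m^{-1/6}$. ∎

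**Remark 1** The polynomial regret is caused by the mismatched time stamps in (3). If only $\mathbf x_t\in\mathcal K$ were required, agents on a network of diameter $D$ could play the global leader from $D\tau$ slots earlier. The argument of Appendix C, with one neighborhood and unit weights, then gives regret $\mathcal O(\tau D\log T)$ per agent. On the network of Theorem 3 this is $\mathcal O(\tau\kappa\log T)$.

## V. Application: A Hard Network for Field Estimation

We now build the network of Theorem 3. It contains $K$ rings of agents, and observations pull one ring at a time taut with a slight twist. Under (3), a ring can turn only while it has slack, and slack costs loss. A butterfly network lets a constant fraction of all agents pull on any one ring, while the comparator can still turn all rings independently. The analysis uses equilibrium stresses of cable frameworks [15] and the wiring of the fast Walsh–Hadamard transform.

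Identify the plane with $\mathbb C$, with imaginary unit $\jmath$ and inner product $\langle x,y\rangle=\mathrm{Re}(\bar xy)$. Each agent has a reference position $o_i$. A *cable* of length $\lambda\in\gamma\mathbb N$ is a path of $\lambda/\gamma$ edges whose reference positions are equally spaced along a segment of length $\lambda$.

Fix a small absolute constant $\rho_0\le1/16$. Since $\kappa\ge Cm$, we may assume $(m+1)\gamma\le1/8$ and choose $\rho\in[\rho_0/2,\rho_0]$ so that $n=\sqrt2\rho\kappa$ is an integer with $n\ge1/\rho$. Put

$$\varepsilon=\frac\rho{\sqrt{mK}},\qquad\alpha_l=\frac1{l(l+1)},\qquad\lambda_l=\gamma\Big\lceil\frac{\alpha_l}{8\gamma}\Big\rceil\quad(1\le l\le m).$$

### A. The network

*Rings.* For each $k\in\{0,1\}^m$, ring $k$ is a square with corners at $\rho\jmath^\mu$, $\mu=0,1,2,3$. Each side is a cable of $n$ edges.

*Tree.* The nodes at level $l\in\{0,\dots,m\}$ of a binary tree are the strings $a_{>l}=(a_{l+1},\dots,a_m)\in\{\pm1\}^{m-l}$. The leaves are at level $0$, and the children of $v=a_{>l}$ are $v_\pm=(\pm1,a_{>l})$. Define

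$$q(a_{>l})=1+\jmath\sum_{h>l}\alpha_ha_h,\qquad\text{so that}\qquad q(v_\pm)=q(v)\pm\jmath\alpha_l,\quad|q|\le\sqrt2.\tag{6}$$

Place the root at $\rho+\lambda_1$. Join each node $v$ at level $l\ge1$ to its children by cables of length $\lambda_l$, leaving $v$ in the directions $q(v_\pm)$.

*Butterfly.* Take a copy $\mathcal T_k$ of the tree for each $k\in\{0,1\}^m$. Give its node $a_{>l}$ the label

$$\big(a_{>l},\ k_{\le l},\ \chi_l(k,a)\big),\qquad\chi_l(k,a)=\prod_{h>l}a_h^{k_h}.$$

Merge nodes with equal labels, and merge cables with equal endpoints. A label determines the labels of both children. Together with the bit $k_{l+1}$, it also determines the label of the parent. Hence degrees are at most four, and each level has at most $2K$ nodes. The $K$ roots remain distinct, and no two nodes of the same tree are merged.

*Assembly.* For each $\mu\in\{0,1,2,3\}$ and $\varsigma=\pm1$, take a copy of the butterfly and multiply its positions by $\omega=\jmath^\mu e^{\jmath\varsigma\varepsilon}$. Join its root $k$ to corner $\mu$ of ring $k$ by a *spoke*, a path of $\lambda_1/\gamma$ edges. The interior reference positions of the spoke are equally spaced between $\rho\omega$ and $(\rho+\lambda_1)\omega$.

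The network has maximum degree four and $N\le C\kappa K$. All reference positions satisfy $|o_i|\le1/2$. The leaf $(1,\dots,1)$ of a butterfly belongs to all its trees, so the network is connected and has diameter at most $C\kappa$.

### B. The observations

Define the load $F^{k,\varsigma}\in\mathbb C^N$ as follows. In each of the four butterflies with sign $\varsigma$, and for each leaf $a$ of $\mathcal T_k$, take the cable from $a$ to its parent in $\mathcal T_k$. Put $F_i^{k,\varsigma}=\omega q(a)/4$ on every agent of this cable except the parent. All other entries are zero. Each of these butterflies then has $M=K\lambda_1/\gamma$ loaded agents, and $N/C\le M\le N$.

Draw independent uniform signs $\sigma_k$, and let $U=\lfloor n/(4\varepsilon)\rfloor$. Each $k$ receives one block of $\tau U$ slots. In that block, $\theta_{i,t}=o_i+F_{i,t}$, where

$$F_t=\begin{cases}\frac12(F^{k,+}+F^{k,-})&\text{in the first }\tau\text{ slots},\\ F^{k,\sigma_k}&\text{in the remaining slots}.\end{cases}\tag{7}$$

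All observations lie in the unit disk. The blocks occupy $K\tau U\le\tau\kappa K^{3/2}\sqrt m\le T$ slots. Appendix D analyzes this instance.

## VI. Conclusion

Enforcing asynchronous proximity constraints in every slot costs logarithmic regret for scalar fields. For vector fields on large networks it costs $\tilde\Theta((\tau/\gamma)^{2/3}T^{1/3})$ per agent.

The lower bound concerns termwise safety and does not apply to the weaker requirement $\mathrm{ND}_T=0$. It needs $1/\gamma\ge C\log T$, so the sharp rate at a constant tolerance remains open. For small networks our bounds differ by a factor of up to $\sqrt{1/\gamma}$, apart from logarithms. Our algorithms also communicate and compute more than the saddle point method of [1].

## Appendix A: Proofs of Proposition 1 and Theorem 1

*Proposition 1.* The support claim follows from the choice of $r$. The term $c=i$ gives $\|\psi(i)\|\ge1/2$. For neighbors $i,j$,

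$$|\psi_c(i)-\psi_c(j)|\le(e^{\beta/8}-1)e^{-\beta\,\mathrm{dist}(i,c)/8}\le\tfrac\beta4\big(\psi_c(i)+\tfrac1{2\sqrt N}\big).$$

Hence $\|\psi(i)-\psi(j)\|\le\frac\beta4(\|\psi(i)\|+\frac12)\le\frac\beta2\|\psi(i)\|$. The normalized vectors therefore differ by at most $2\|\psi(i)-\psi(j)\|/\|\psi(i)\|\le\beta$. ∎

The proof of Theorem 1 has three steps.

*Feasibility of $\mathbf u_k$.* We use induction, starting from $\mathbf u_1=\mathbf 0$. Assume $\mathbf u_k\in\mathcal K$ and put $\delta=L/k$. Then $\|\mathbf z_{i,k}-\mathbf u_{i,k}\|\le\delta$ for all $i$. Define

$$\mathbf w^c=\Pi_c\mathbf z_k,\qquad D_i^2=\sum_c\phi_c(i)\|\mathbf w_i^c-\mathbf u_{i,k}\|^2.$$

We claim that

$$\sum_iD_i^2\le N\delta^2,\qquad D_i\le\Gamma\delta.\tag{8}$$

The first bound holds because $\Pi_c$ is nonexpansive in $\|\cdot\|_c$, fixes the restriction of $\mathbf u_k$, and $\sum_c\|\cdot\|_c^2=\|\cdot\|^2$. It implies the second when $\Gamma=\sqrt N$.

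When $p=1$, clip each $w_i^c$ to $[u_{i,k}-\delta,u_{i,k}+\delta]$. Scalar proximity constraints are preserved by adding constants and by coordinatewise maxima and minima. Each clipped coordinate also lies between $w_i^c$ and $u_{i,k}$, so the clipped vector belongs to $\mathcal K_c$. It is at least as close to $\mathbf z_k$ in every coordinate. By uniqueness of the projection it equals $\mathbf w^c$, which proves (8).

For an edge $(i,j)$, write $a_c=\sqrt{\phi_c(i)}$ and $b_c=\sqrt{\phi_c(j)}$. Then

$$\begin{aligned}\mathbf y_{i,k+1}-\mathbf y_{j,k+1}={}&\sum_ca_cb_c(\mathbf w_i^c-\mathbf w_j^c)+\Big(1-\sum_ca_cb_c\Big)(\mathbf u_{i,k}-\mathbf u_{j,k})\\&+\sum_c(a_c-b_c)\big[a_c(\mathbf w_i^c-\mathbf u_{i,k})+b_c(\mathbf w_j^c-\mathbf u_{j,k})\big].\end{aligned}$$

The first line is a convex combination of vectors of norm at most $\gamma_{ij}$. By Cauchy–Schwarz, the second has norm at most $\beta(D_i+D_j)\le\gamma L/(4k)\le\gamma_{ij}L/(2k+2)$. Thus $\mathbf u_{k+1}\in\mathcal K$.

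Moreover, $\|\mathbf u_{i,k+1}-\mathbf u_{i,k}\|\le D_i+\delta$. Together with (8), this gives

$$\max_i\|\mathbf u_{i,k+1}-\mathbf u_{i,k}\|\le\frac{2\Gamma L}k,\qquad\sum_i\|\mathbf u_{i,k+1}-\mathbf u_{i,k}\|\le\frac{2NL}k.\tag{9}$$

*Safety.* The move from $\mathbf u_k$ to $\mathbf u_{k+1}$, for $k\ge1$, takes $B$ slots, all with $t\le3kB$. So (9) gives $\|\tilde{\mathbf u}_{i,t}-\tilde{\mathbf u}_{i,t-1}\|\le6\Gamma L/t$. The factor $t/(t+J)$ increases by at most $1/(t+J)$ in slot $t$. Hence $\|\mathbf x_{i,t}-\mathbf x_{i,t-1}\|\le7\Gamma L/(t+J)$. Since $\tilde{\mathbf u}_s\in\mathcal K$, for $s\le t\le s+\tau$ we obtain

$$\|\mathbf x_{i,t}-\mathbf x_{j,s}\|\le\frac{s\gamma_{ij}+7\Gamma L\tau}{s+J}=\frac{s\gamma_{ij}+J\gamma}{s+J}\le\gamma_{ij}.$$

*Regret.* Let $\mathbf x^*$ be the comparator in (1). Jensen's inequality and nonexpansiveness give

$$\|\mathbf y_{k+1}-\mathbf x^*\|^2\le\sum_c\|\mathbf w^c-\mathbf x^*\|_c^2\le\|\mathbf z_k-\mathbf x^*\|^2.$$

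Let $\bar\ell_k$ be the network loss averaged over block $k$. Expanding the right side and using strong convexity,

$$\bar\ell_k(\mathbf y_k)-\bar\ell_k(\mathbf x^*)\le(k-1)\|\mathbf y_k-\mathbf x^*\|^2-k\|\mathbf y_{k+1}-\mathbf x^*\|^2+\frac{NL^2}{4k}.$$

This telescopes. Over the complete blocks, the points $\mathbf y_k$ therefore have regret at most $BNL^2\ln(eT)/4$.

Now take $t$ in block $k\ge4$ and put $t'=t-\tau_i(t)>(k-2)B$. The point $\tilde{\mathbf u}_{i,t'}$ lies on the polygonal path through $\mathbf u_{i,k-3},\mathbf u_{i,k-2},\mathbf u_{i,k-1}$. Since $J\le LB$,

$$\|\mathbf x_{i,t'}-\mathbf y_{i,k}\|\le\frac L{k-2}+\sum_{h=k-3}^{k-1}\|\mathbf u_{i,h+1}-\mathbf u_{i,h}\|+\frac L{2k}.$$

By (9), the extra network loss in this slot is at most $CNL^2/k$. The first three blocks and a final incomplete block add at most $8LNB$. Since $B\le C\Gamma\tau\kappa\ln(4N)$, the theorem follows. ∎

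## Appendix B: Proof of Lemma 1

*Part (i).* Since $\nu\le1$, we have $\Phi(P,\mathbf y)\in\mathcal X$. The gradient bound gives $f(\Phi(P,\mathbf y))\le f(\bar{\mathbf y})+\nu^2$. Jensen's inequality for $f-\|\cdot\|^2$ gives $f(\bar{\mathbf y})+\nu^2\le\mathbb E_Pf(\mathbf y^\omega)$.

*Part (ii).* We may assume $g\le2$. After redefining $\mathbf y^\omega$ where $P(\omega)=0$ and $\mathbf z^\omega$ where $Q(\omega)=0$, we may also assume $\|\mathbf y^\omega-\mathbf z^\omega\|\le g$ for every $\omega$. We first change the points and then the measure.

*Changing the points.* Let $\bar{\mathbf y},\bar{\mathbf z}$ and $\nu_y,\nu_z$ be the means and standard deviations under $P$. Put $v=(\nu_y^2+\nu_z^2)/2\le1$. The triangle inequality in $L^2(P)$ gives

$$\|\bar{\mathbf y}-\bar{\mathbf z}\|^2+(\nu_y-\nu_z)^2\le\mathbb E_P\|\mathbf y^\omega-\mathbf z^\omega\|^2\le g^2.$$

We also have

$$\Phi(P,\mathbf y)-\Phi(P,\mathbf z)=\Big(1-\frac vL\Big)(\bar{\mathbf y}-\bar{\mathbf z})-\frac{\nu_y^2-\nu_z^2}L\cdot\frac{\bar{\mathbf y}+\bar{\mathbf z}}2,$$

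and $|\nu_y^2-\nu_z^2|\le2\sqrt v\,|\nu_y-\nu_z|$. Cauchy–Schwarz and $L\ge5$ now yield

$$\|\Phi(P,\mathbf y)-\Phi(P,\mathbf z)\|\le g\sqrt{\Big(1-\frac vL\Big)^2+\frac{4v}{L^2}}\le g\sqrt{1-\frac vL}\le g-\frac{g\nu_z^2}{4L}.\tag{10}$$

*Changing the measure.* Put $e_\omega=\|\mathbf z^\omega-\bar{\mathbf z}\|\le2$. Then

$$\Delta:=\sum_\omega|P(\omega)-Q(\omega)|e_\omega\le\beta\big(\|\sqrt P\,e\|+\|\sqrt Q\,e\|\big)\le\beta(2\nu_z+2\beta).$$

Passing from $P$ to $Q$ moves the mean of $\mathbf z$ by at most $\min(\Delta,2)$ and changes $\mathbb E\,e_\omega^2$ by at most $2\Delta$. It therefore changes the variance by at most $4\Delta$. Hence

$$\|\Phi(P,\mathbf z)-\Phi(Q,\mathbf z)\|\le\Delta+4\Delta/L\le4\beta\nu_z+4\beta^2.\tag{11}$$

Add (10) and (11). The bounds $4\beta\nu_z-g\nu_z^2/(4L)\le16L\beta^2/g$ and $4\le2L/g$ complete the proof. ∎

## Appendix C: Proof of Theorem 2

*Safety.* The sequence $[W-|h-W|]_+$ has squared norm at least $2W^3/3$. Its difference from its unit shift has squared norm $2W$. A shift by at most $\tau$ therefore moves $\pi$ by at most $\sqrt3\,\tau/W\le\beta$ in $\mathsf H$.

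By Proposition 1 and the triangle inequality, $\mathsf H(P_{i,t},P_{j,t'})\le2\beta$ for neighbors $i,j$ and $|t-t'|\le\tau$. If both measures charge $(c,s)$, then $i,j\in S_c$, so $\|\mathbf y^c_{i,s}-\mathbf y^c_{j,s}\|\le\gamma_{ij}$. Lemma 1(ii) bounds the distance between the two values of $\Phi$ by

$$\gamma_{ij}+72L\beta^2/\gamma_{ij}\le(1+\zeta)\gamma_{ij}.$$

This proves (3).

*Stability of the leaders.* Put $\ell^c_t(\mathbf y)=\sum_i\phi_c(i)\ell_{i,t}(\mathbf y_i)$ and $N_c=\sum_i\phi_c(i)$, so that $\sum_cN_c=N$. Strong convexity and the optimality of consecutive leaders give

$$t\|\mathbf y_t^c-\mathbf y^c_{t-1}\|_c^2\le\ell^c_t(\mathbf y^c_{t-1})-\ell_t^c(\mathbf y^c_t)\le L\sqrt{N_c}\,\|\mathbf y^c_t-\mathbf y^c_{t-1}\|_c.$$

By Cauchy–Schwarz,

$$\sum_c\sum_i\phi_c(i)\|\mathbf y^c_{i,t}-\mathbf y^c_{i,t-1}\|\le LN/t.\tag{12}$$

*Regret.* The action $\mathbf x_{i,t-\tau_i(t)}$ uses only leaders with indices in $[t-H,t]$, where

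$$H=\tau+2r\tau+2W\le C\tau\ln(4N)/\beta.$$

By Lemma 1(i),

$$\ell_{i,t}(\mathbf x_{i,t-\tau_i(t)})\le L\zeta+\sum_c\phi_c(i)\Big[\ell_{i,t}(\mathbf y^c_{i,t})+L\sum_{t-H<s\le t}\|\mathbf y^c_{i,s}-\mathbf y^c_{i,s-1}\|\Big].\tag{13}$$

The be-the-leader inequality [14], which follows by induction on $T$, states that $\sum_t\ell_t^c(\mathbf y_t^c)\le\sum_t\ell_t^c(\mathbf u)$ for every $\mathbf u\in\mathcal K_c$. Apply it to the restriction of the comparator to each $S_c$. Summing (13) over $i$ and $t$ and using (12),

$$\mathbf{Reg}_T/N\le L\zeta T+L^2H\ln(eT)\le CL^2\big(\kappa^2\beta^2T+\tau\Lambda/\beta\big).$$

If $\beta<1$, the stated choice of $\beta$ gives the theorem. If $\beta=1$, then $T\le\tau\kappa\Lambda$, and the trivial bound $\mathbf{Reg}_T/N\le2LT$ suffices. ∎

## Appendix D: Proof of Theorem 3

Projecting the actions onto the plane of Sec. V preserves (3) and does not increase the losses. We may therefore take $p=2$. Until $\rho_0$ is fixed at the end, constants do not depend on $\rho_0$.

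Subtracting the loss of the reference configuration does not change the regret. We thus work with

$$E_t(x)=\sum_i\big(|x_i-\theta_{i,t}|^2-|o_i-\theta_{i,t}|^2\big)=\|x-o\|^2-2\langle F_t,x-o\rangle.$$

We show that a safe learner pays order $N\rho\varepsilon^2$ per slot, while a fixed feasible configuration pays order $N\rho^2\varepsilon^2$.

*Step 1: the trees transmit the load to the ring.* Let $x\in\mathcal K$. If agent $i$ lies on a cable that leaves $v$ in direction $q$, then $|x_i-x_v|\le|o_i-o_v|$. Consequently,

$$\langle q,x_i-o_i\rangle\le\langle q,x_v-o_v\rangle.$$

Apply this to the loaded agents of one butterfly. Then apply it level by level in $\mathcal T_k$, using $q(v_+)+q(v_-)=2q(v)$. The butterfly's contribution to $\langle F^{k,\varsigma},x-o\rangle$ is at most

$$\tfrac M4\langle\omega,x_{\rm root}-o_{\rm root}\rangle\le\tfrac M4\big(\langle\omega,x_{\rm corner}\rangle-\rho\big),$$

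where the last inequality uses $|x_{\rm root}-x_{\rm corner}|\le\lambda_1$.

Let $x_\mu$ be the action of corner $\mu$ of ring $k$. Define the *slack* $s$ and the *turn* $b$ by

$$\tfrac14\sum_\mu\jmath^{-\mu}x_\mu=\rho-s+\jmath b.$$

Summing over the four butterflies gives

$$-\langle F^{k,\varsigma},x-o\rangle\ge M\big[\rho(1-\cos\varepsilon)+s\cos\varepsilon-\varsigma b\sin\varepsilon\big].\tag{14}$$

*Step 2: turning requires slack.* Number the agents on the side from corner $\mu$ to corner $\mu+1$ as $(\mu,0),\dots,(\mu,n)$. Put

$$A_h(x)=\tfrac14\sum_\mu\big\langle\jmath^\mu(\jmath-1),\,x_{(\mu,h)}-o_{(\mu,h)}\big\rangle,\qquad\bar A=\frac1n\sum_{h=0}^{n-1}\frac{A_h+A_{h+1}}2.$$

Direct computation gives $A_0=b+s$ and $A_n=b-s$. The vector $\jmath^\mu(\jmath-1)$ points along the side, so (3) implies

$$A_{h+1}(x_t)\le A_h(x_{t'})\qquad\text{for }|t-t'|\le\tau.\tag{15}$$

Taking $t'=t$ shows that $s_t\ge0$ and $|\bar A_t-b_t|\le s_t$. Summing (15) over $h$ gives $n\bar A_t-s_t\le n\bar A_{t'}+s_{t'}$. By symmetry,

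$$|\bar A_t-\bar A_{t'}|\le(s_t+s_{t'})/n\qquad\text{for }|t-t'|\le\tau.\tag{16}$$

*Step 3: the learner's loss.* Split block $k$ into $\tau$ progressions $t_0,\dots,t_{U-1}$ with common difference $\tau$. In each progression, only $t_0$ carries the first load in (7).

Put $S=\sum_hs_{t_h}$. By (16), $|b_{t_h}-\bar A_{t_0}|\le s_{t_h}+2S/n$. Hence

$$\sum_{h\ge1}\sigma_kb_{t_h}\le(U-1)\sigma_k\bar A_{t_0}+(1+2U/n)S.$$

The choice of $U$ ensures $(1+2U/n)\sin\varepsilon\le\varepsilon+\frac12\le\cos\varepsilon$. Dropping the nonnegative term $\|x-o\|^2$ and using (14), we obtain

$$\sum_hE_{t_h}(x_{t_h})\ge2M\big[U\rho(1-\cos\varepsilon)-(U-1)\sigma_k\bar A_{t_0}\sin\varepsilon\big].$$

The action $x_{t_0}$ is independent of $\sigma_k$, so the last term has mean zero. Averaging over all $T_0=K\tau U$ slots of the blocks,

$$\mathbb E\,\frac1{T_0}\sum_{t\le T_0}E_t(x_t)\ge\tfrac12M\rho\varepsilon^2.\tag{17}$$

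*Step 4: a displacement that preserves tree cables to first order.* For a node $v$ of the unrotated butterfly with label $(a_{>l},k_{\le l},\chi)$, define

$$V(v)=\varepsilon^2\chi\sum_{k':\,k'_{\le l}=k_{\le l}}\sigma_{k'}\,\chi_l(k',a).$$

Root $k$ has value $\varepsilon^2\sigma_k$. Each non-leaf value is the average of its children's values, because averaging $a_l^{k_l+k'_l}$ over $a_l=\pm1$ keeps exactly the terms with $k'_l=k_l$.

Let $Y=\max_v2^{l(v)/2}|V(v)|$, where $l(v)$ is the level of $v$. This is a maximum over at most $2K(m+1)$ Rademacher sums, each of variance $K\varepsilon^4$. Hoeffding's inequality and a union bound give the first of the following estimates, and the second is deterministic:

$$\mathbb EY^2\le CmK\varepsilon^4=C\rho^2\varepsilon^2,\qquad\varepsilon^2\le Y\le K\varepsilon^2\le\rho^2.\tag{18}$$

At a leaf, put $d_v=V(v)$. At a node of level $l\ge1$, let $d_v\in\mathbb C$ solve the two equations $\langle q(v_\pm),d_v\rangle=V(v_\pm)$. By (6), these are equivalent to

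$$\mathrm{Im}\,d_v=\frac{V(v_+)-V(v_-)}{2\alpha_l},\qquad\langle q(v),d_v\rangle=V(v).$$

The second identity also holds at the leaves. It follows that

$$\langle q(v_\pm),d_{v_\pm}-d_v\rangle=0,\qquad|d_v|\le C(l+1)^22^{-l/2}Y.\tag{19}$$

*Step 5: a feasible comparator.* Define a configuration $\tilde u$ as follows.

- Rotate ring $k$ about the origin by the angle $\sigma_k\varepsilon$.
- Place node $v$ of the butterfly $(\mu,\varsigma)$ at $o_v+\omega(\varsigma d_v-\varepsilon^2)$.
- Space the interior agents of every tree cable and spoke equally between its endpoints.

Ring edges keep their length. For a tree cable of length $\lambda_l\ge1/(16l^2)$, (19) shows that the relative displacement of the endpoints is perpendicular to the cable. Its size is at most $C\lambda_lY$, since $l^42^{-l/2}$ is bounded. The cable therefore stretches by a factor of at most $1+CY^2$.

For a spoke of ring $k$, the vector from corner to root, divided by $\omega$, is

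$$\lambda_1+\varepsilon^2(\varsigma\sigma_k-1)+\rho\big(1-e^{\jmath(\sigma_k-\varsigma)\varepsilon}\big)+\jmath\eta,\qquad\eta\in\mathbb R,\ |\eta|\le CY.$$

If $\varsigma=\sigma_k$, its squared length is $\lambda_1^2+\eta^2$. Otherwise its real part lies in $[0,\lambda_1-\varepsilon^2]$, and its imaginary part has modulus at most $2\rho\varepsilon+|\eta|$. Since $\lambda_1\ge1/16\ge8\rho^2$, its squared length is then at most

$$\lambda_1^2-\lambda_1\varepsilon^2+8\rho^2\varepsilon^2+2\eta^2\le\lambda_1^2+2\eta^2.$$

Thus every edge of $\tilde u$ has length at most $\gamma(1+CY^2)$. Also $|\tilde u_i-o_i|\le2\rho\varepsilon+CY$, so by (18) every $\tilde u_i$ lies in the unit disk when $\rho_0$ is small. Hence

$$u:=\tilde u/(1+CY^2)\in\mathcal K,\qquad|u_i-\tilde u_i|\le CY^2.$$

*Step 6: the comparator's loss.* On the cable of a leaf $v$, every agent satisfies $\langle\omega q(v),\tilde u_i-o_i\rangle=\varsigma V(v)-\varepsilon^2$, because both endpoints do. The leaves of $\mathcal T_k$ have average value $\varepsilon^2\sigma_k$. Therefore

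$$\langle F^{k,\varsigma},\tilde u-o\rangle=M\varepsilon^2(\varsigma\sigma_k-1).$$

So $\langle F_t,\tilde u-o\rangle$ equals $-M\varepsilon^2$ in the first $\tau$ slots of a block and vanishes afterwards. Those first slots form a fraction $1/U\le8\varepsilon/n\le8\rho^2$ of the block. Using (18),

$$\mathbb E\,\frac1{T_0}\sum_{t\le T_0}E_t(u)\le CN(\rho^2\varepsilon^2+\mathbb EY^2)+\frac{2M\varepsilon^2}U\le CN\rho^2\varepsilon^2.\tag{20}$$

Since $M\ge N/C$, we can fix $\rho_0$ so small that the right side of (20) is at most half the right side of (17). For $t>T_0$, set $\theta_{i,t}=u_i$. The comparator has zero loss in these slots, so they cannot reduce the regret against $u$. Finally, $U\ge n/(8\varepsilon)$ gives

$$\mathbb E\,\mathbf{Reg}_T\ge\tfrac14M\rho\varepsilon^2K\tau U\ge c_0N\rho^3\,\tau\kappa\sqrt{K/m}.$$

Here $\rho\ge\rho_0/2$ is bounded below by an absolute constant. Some fixed choice of the signs $\sigma_k$ achieves at least this expectation, which proves the theorem. ∎
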